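# The Price of Joint Training in Regression Under Human Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model that shares its workload with human experts must be trained together with a triage rule, which decides what the experts see. We determine the cost of doing this with a guarantee on unseen samples. Suppose the rules come from a class of size $2^k$ with a black-box training procedure, and the goal is to match, within $\varepsilon$, the best combination of a rule and a linear model of norm $B$. We prove that, with $T$ calls to the procedure, the optimal number of samples is
$$\frac{k}{\varepsilon^2}\Big(1+\frac{B^2}{\ln T}\Big)$$
up to a factor $O(\ln(1/\varepsilon))$, for $T$ ranging from polynomial to exponential. Thus the complexities of the model and the rule add under exhaustive search, but multiply under efficient training. The algorithm solves a convex reformulation of the joint problem. The lower bound is unconditional and allows unlimited computation between calls. We also extend the product law to general model classes, and show that one predictor can be trained in advance for all humans and all automation levels.

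## 1 Introduction

In medical diagnosis and content moderation, experts can review only some of the cases, and a model handles the others. De et al. [1] argued that such a model should be trained for the cases it will actually receive. For ridge regression, they showed that choosing which training samples to outsource is NP-hard, and they analyzed a greedy algorithm. To handle new samples, they fit a classifier that imitates the chosen set.

Their guarantee concerns the training objective. The chosen set depends on the responses, so there may be no classifier that reproduces it. What one wants is a model and a triage rule whose combined test error is as small as possible.

Statistically, this goal is well understood: minimizing the empirical error over all pairs requires a sample size proportional to the *sum* of the complexities of the two classes [5, 6]. However, practitioners have no procedure that optimizes over pairs. They have one that trains a classifier on weighted examples. We ask how much data is needed when the triage class is reached through such a procedure. Our contributions are as follows.

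I. We reformulate joint training as a convex problem and solve it with calls to the triage procedure (Algorithm 1). On unseen samples, the result respects the outsourcing budget and matches the best pair of a linear model and a rule. The data need only be bounded.

II. We prove a matching lower bound (Theorem 1). For example, if both components have complexity $n$ and the accuracy is fixed, exhaustive search needs $\Theta(n)$ samples, whereas polynomially many calls need $\Theta(n^2/\ln n)$. Reaching $n^{2-\delta}$ samples takes $\exp(\Omega(n^\delta))$ calls.

III. We extend the product law to general model classes, with a statistical dimension in place of $B^2/\ln T$ (Theorem 7).

IV. We show that the predictor can be trained without knowing the human or the automation level. Human errors are then needed on only $O(k/\varepsilon^2)$ samples (Proposition 8).

Two qualifications apply. Our predictor is a gated mixture of clipped linear functions, so the algorithm does not contradict the NP-hardness of finding the best single linear model. Also, the lower bound concerns black-box access to the triage class, and a method tailored to a particular class may do better.

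## 2 Related Work

The closest work is that of De et al. [1], later extended to classification [2]. Raghu et al. [3] train the model for full automation and triage afterwards, which can be suboptimal [4, 6]. Okati et al. [4] alternate between the model and the rule, with local guarantees. Consistent surrogate losses are known for classification [5, 6] and regression [8], but consistency does not give an efficient way to optimize over two restricted classes. Mozannar et al. [7] prove that finding a good pair of halfspaces is NP-hard and give an integer program. To our knowledge, no earlier work determines the sample size needed for efficient joint training.

Multi-group learning seeks a predictor that is competitive on every group in a family. Standard algorithms enumerate the groups [9] or optimize over groups and models jointly [10, 11]. Okoroafor [12] shows that this joint optimization can be NP-hard even when both separate problems are easy. For linear models, some polynomial bound could be derived from multiaccuracy boosting [13]. Our subject is the exact order of the cost and the proof that it is unavoidable. Trade-offs between data and computation in other learning problems appear in [19].

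We use several established ideas:

- The convex formulation combines mixtures of specialists [14], perspective functions [15] and random features [16].
- Optimization oracles are studied by Hazan and Koren [17]. The factor $\ln T$ has the same geometric origin as in oracle bounds for the radius of a convex body [18].
- Lemma 5 uses the head and tail decomposition of Rademacher sums [20], and Lemma 11 uses Maurey's sampling argument at several scales, as in [21].
- Section 6 adapts dimensions and duality arguments from statistical query learning [22, 23, 24].

## 3 Problem Formulation

A sample $(x,y,c)$ consists of features $x$, a response $y\in[-1,1]$ and a human error $c\in[0,4]$. Samples are drawn independently from an unknown distribution. A *team* consists of a predictor $p$ and a function $\pi$, where $\pi(x)\in[0,1]$ is the probability of outsourcing $x$. Its test error is
$$\operatorname{err}(p,\pi)=\mathbb E\big[\pi(x)\,c+(1-\pi(x))(y-p(x))^2\big].$$

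Let $\mathcal H$ be a class of at most $2^k$ rules with values in $\{0,1\}$, let $\mathcal F$ be a class of models, and let $b\in[0,1]$ be a budget that some rule satisfies. The benchmark is
$$\mathrm{OPT}=\inf\{\operatorname{err}(f,h): f\in\mathcal F,\ h\in\mathcal H,\ \mathbb E h\le b\}.$$

Except in Section 6, the features lie in the Euclidean unit ball and $\mathcal F=\{x\mapsto w^\top x:\|w\|\le B\}$. This covers the ridge objective of [1], which charges $\lambda\|w\|^2$ for each sample given to the machine. Indeed, comparison with $w=0$ shows that every ridge solution has $\|w\|^2\le1/\lambda$.

A learner knows $k$, $b$ and $\mathcal F$, and reaches $\mathcal H$ only through an *oracle*. Given finitely many points $x_i$ and real weights $a_i$, the oracle returns a rule in $\mathcal H$ that minimizes $\sum_i a_ih(x_i)$. The points need not be training samples, and the returned rule can be evaluated anywhere. The learner may output any team. It achieves *excess error $\varepsilon$* if, with probability at least $2/3$,
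$$\mathbb E\pi\le b\qquad\text{and}\qquad \operatorname{err}(p,\pi)\le\mathrm{OPT}+\varepsilon.$$

Let $N(k,B,\varepsilon,T)$ be the least sample size with which, in every dimension, a learner making at most $T$ calls achieves this for every distribution, budget, class and oracle.

**Theorem 1.** *There is an absolute constant $C$ such that, for $B\ge1$, $0<\varepsilon\le1/C$ and $(B/\varepsilon)^C\le T\le2^{k/C}$,*
$$\frac1C\cdot\frac{k}{\varepsilon^2}\Big(1+\frac{B^2}{\ln T}\Big)\ \le\ N(k,B,\varepsilon,T)\ \le\ C\ln\frac1\varepsilon\cdot\frac{k}{\varepsilon^2}\Big(1+\frac{B^2}{\ln T}\Big).$$
*Apart from its oracle calls, the learner in the upper bound runs in time polynomial in $T$, the sample size and the dimension.*

At $T=2^{k/C}$, the rate has the additive order $(k+B^2)/\varepsilon^2$. Sections 4 and 5 prove the two bounds.

Below, $C$ denotes a sufficiently large absolute constant that may change between statements. We write $\mathbb E$ for expectation over a fresh sample, $\hat{\mathbb E}$ for the average over the $N$ training samples, and $\mathbf E$ for expectation over the training data and any other randomness. The function $\operatorname{clip}_\Lambda$ projects onto $[-\Lambda,\Lambda]$, and $\operatorname{clip}=\operatorname{clip}_1$.

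## 4 An Algorithm With Test-Time Guarantees

We first treat models in the convex hull of a finite dictionary. We then construct a dictionary for linear models.

### 4.1 A convex formulation

Define
$$\ell(v,y)=\max_{|q|\le1}\big[y^2-q^2-2(y-q)v\big].$$
The bracket equals $(y-v)^2-(v-q)^2$. Hence $\ell$ is the squared loss for $|v|\le1$, continued by its tangent lines outside this interval. It is $4$-Lipschitz in $v$, it does not decrease as $v$ moves away from $[-1,1]$, and
$$(y-\operatorname{clip}v)^2\le\ell(v,y)\le(y-v)^2.\tag{1}$$

Let $\mathcal V$ be a set of $J$ real functions. For a distribution $\alpha$ on pairs $(h,v)\in\mathcal H\times\mathcal V$, put
$$u_\alpha=\sum_{h,v}\alpha_{h,v}(1-h),\qquad m_\alpha=\sum_{h,v}\alpha_{h,v}(1-h)v,\qquad p_\alpha=\operatorname{clip}(m_\alpha/u_\alpha),$$
with $0/0=0$. Each pair is a specialist that predicts $v$ where $h=0$, and $p_\alpha$ averages the active specialists. Define
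$$\psi_\alpha(x,y,c)=(1-u_\alpha(x))\,c+\max_{|q|\le1}\big[u_\alpha(x)(y^2-q^2)-2(y-q)m_\alpha(x)\big].\tag{2}$$

**Lemma 2.** *The function $\psi_\alpha$ is convex in $\alpha$, and $\operatorname{err}(p_\alpha,1-u_\alpha)\le\mathbb E\psi_\alpha$. For every $h\in\mathcal H$ and $f\in\operatorname{conv}\mathcal V$, some $\alpha$ satisfies $u_\alpha=1-h$ and $\psi_\alpha=hc+(1-h)\ell(f,y)$.*

*Proof.* Eq. 2 is a maximum of affine functions of $\alpha$. Its second term equals $u_\alpha\ell(m_\alpha/u_\alpha,y)$ if $u_\alpha>0$. It vanishes if $u_\alpha=0$, since then $m_\alpha=0$. Thus Eq. 1 gives the inequality. For the last claim, pair $h$ with each $v$, using the coefficient of $v$ in $f$ as its weight. ∎

The benchmark for the dictionary is therefore
$$\mathrm{OPT}_{\mathcal V}=\inf\{\mathbb E[hc+(1-h)\ell(f,y)]:f\in\operatorname{conv}\mathcal V,\ h\in\mathcal H,\ \mathbb Eh\le b\}.$$

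### 4.2 The algorithm

We minimize
$$G(\alpha)=\hat{\mathbb E}\psi_\alpha+4\big(\hat{\mathbb E}[1-u_\alpha]-b\big)_+.$$
This is the maximum, over $q\in[-1,1]^N$ and $\nu\in[0,4]$, of
$$\Gamma(\alpha;q,\nu)=\hat{\mathbb E}\big[(1-u_\alpha)(c+\nu)+u_\alpha(y^2-q^2)-2(y-q)m_\alpha\big]-\nu b.$$
The function $\Gamma$ is affine in $\alpha$ and concave in $(q,\nu)$. Set
$$\hat A^2=\max_{v\in\mathcal V}\hat{\mathbb E}v^2,\qquad \eta=\frac1{(1+\hat A)\sqrt M},\qquad \zeta=\sqrt{\frac{k+4}N}.$$

**Algorithm 1: Joint training.**

*Input:* $N$ samples, a dictionary $\mathcal V$, a budget $b$ and a number of rounds $M$.

1. Initialize $q=0$ and $\nu=0$.
2. For $t=1,\dots,M$:
   - For each $v\in\mathcal V$, obtain $h_v$ from the oracle with weights $a_i=c_i+\nu-y_i^2+q_i^2+2(y_i-q_i)v(x_i)$.
   - Let $(h_t,v_t)$ be the pair $(h_v,v)$ with the smallest value of $\Gamma(\cdot\,;q,\nu)$.
   - Add $2\eta(1-h_t(x_i))(v_t(x_i)-q_i)$ to each $q_i$, and add $\eta(\hat{\mathbb E}h_t-b)$ to $\nu$. Project onto $[-1,1]^N\times[0,4]$.
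3. Let $\alpha$ be uniform on the $M$ pairs, and let $\beta=\hat{\mathbb E}[1-u_\alpha]+\zeta$.
4. Return $p=p_\alpha$ and $\pi=(1-u_\alpha)\min\{1,b/\beta\}$.

**Theorem 3.** *Let $A\ge1$ and $\varepsilon\le1$, and suppose that $\mathbb Ev^2\le A^2$ and $|v|\le A^2$ for all $v\in\mathcal V$. Let $N\ge CA^2(k+\ln J)/\varepsilon^2$ and $M=\lceil CA^2/\varepsilon^2\rceil$. Then Algorithm 1 makes $JM$ calls, satisfies $\mathbb E\pi\le b$ with probability at least $0.95$, and has*
$$\mathbf E\big(\operatorname{err}(p,\pi)-\mathrm{OPT}_{\mathcal V}\big)_+\le\varepsilon.$$

*Proof.* We first bound the optimization error. The update in step 2 is projected gradient ascent in the norm $(\hat{\mathbb E}q^2+\nu^2)^{1/2}$. The domain has diameter $\sqrt{20}$, and the gradients have norm at most $3(1+\hat A)$. By the regret bound for this method [25], the average regret is at most
$$\frac{20}{2\eta M}+\frac{9\eta(1+\hat A)^2}{2}\le\frac{15(1+\hat A)}{\sqrt M}.$$
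Each pair $(h_t,v_t)$ minimizes the current $\Gamma$ over all mixtures, so its value is at most $\min G$. Since $\Gamma$ is affine in the mixture,
$$G(\alpha)\le\min G+15(1+\hat A)/\sqrt M.$$

Next, let $Z=\sup_{\alpha'}|(\mathbb E-\hat{\mathbb E})\psi_{\alpha'}|$ and $Z'=\max_h|(\mathbb E-\hat{\mathbb E})h|$. Lemma 2 gives
$$\min G\le\mathrm{OPT}_{\mathcal V}+Z+4Z'.$$
By Hoeffding's inequality and a union bound, $Z'\le\zeta$ with probability at least $0.95$. In that case $\mathbb E[1-u_\alpha]\le\beta$, so the budget holds.

The mass that step 4 moves from the human to the machine is always at most
$$(\beta+Z')(1-b/\beta)_+\le\big(\hat{\mathbb E}[1-u_\alpha]-b\big)_++\zeta+Z'.$$
Each unit of this mass adds at most $4$ to the error. By Lemma 2,
$$\operatorname{err}(p,\pi)\le G(\alpha)+Z+4\zeta+4Z'\le\mathrm{OPT}_{\mathcal V}+2Z+8Z'+4\zeta+\frac{15(1+\hat A)}{\sqrt M}.$$
By Lemma 9 in Appendix A, the last four terms have total expectation at most $\varepsilon$. ∎

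The proof uses $|\mathcal H|$ only for uniform convergence. By Sauer's lemma, it also applies to classes of VC dimension $k$, with $k$ replaced by $O(k\ln N)$. This includes linear classifiers and multilayer perceptrons.

### 4.3 A dictionary for linear models

A larger dictionary can represent linear models with functions of smaller magnitude. This is how oracle calls replace samples. For $D\ge e$, put
$$R=\max\Big\{1,\frac B{\sqrt{\ln D}}\Big\},\qquad\Lambda=1+\sqrt{2\ln(2/\varepsilon)},\qquad A=R\Lambda,\qquad J=\Big\lceil\frac{4DA^2}{\varepsilon^2}\Big\rceil.$$
Let $\mathcal V$ consist of the functions $v_z(x)=R\operatorname{clip}_\Lambda(z^\top x)$ for $J$ independent vectors $z\sim\mathcal N(0,I)$.

**Proposition 4.** *This dictionary satisfies $\mathbf E(\mathrm{OPT}_{\mathcal V}-\mathrm{OPT})_+\le8\varepsilon$.*

*Proof.* Fix an optimal pair $(w,h)$. Let $\bar f$ be the mean of $v_z$ under $z\sim\mathcal N(w/R,I)$. The density of this distribution with respect to $\mathcal N(0,I)$ has second moment $\exp(\|w\|^2/R^2)\le D$. By Lemma 10, some $f\in\operatorname{conv}\mathcal V$ has $\mathbf E\,\mathbb E|f-\bar f|\le\varepsilon$. As $\ell$ is $4$-Lipschitz, it remains to show that
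$$\ell(\bar f(x),y)\le(y-w^\top x)^2+4\varepsilon.\tag{3}$$

Let $r=w^\top x$, and assume $r\ge0$ by symmetry. We have $\bar f(x)=R\chi(r/R)$, where $\chi(s)$ is the mean of $\operatorname{clip}_\Lambda(s+\|x\|U)$ for a standard normal $U$. The function $\chi$ is odd, nondecreasing and $1$-Lipschitz. On $[-1,1]$, its derivative is at least $1-\Pr(|U|\ge\Lambda-1)\ge1-\varepsilon$.

If $r\le1$, it follows that $|\bar f(x)-r|\le\varepsilon$. If $r>1$, then $1-\varepsilon\le\bar f(x)\le r$, and $\ell(\cdot,y)$ is nondecreasing on $[1,\infty)$. In both cases $\ell(\bar f(x),y)\le\ell(r,y)+4\varepsilon$, and Eq. 1 gives Eq. 3. ∎

*Proof of the upper bound in Theorem 1.* Apply Theorem 3 and Proposition 4 with accuracy $\varepsilon/50$ and $D=\sqrt T$. By Markov's inequality, the failure probability is at most $9/50+1/20<1/3$.

The number of calls is $O(\sqrt T\,A^4/\varepsilon^4)$, which is at most $T$ because $T\ge(B/\varepsilon)^C$. In particular, $\ln J\le\ln T\le k$. The sample size is thus $O(A^2k/\varepsilon^2)$, where
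$$A^2=O\big(\ln(1/\varepsilon)(1+B^2/\ln T)\big).\qquad∎$$

## 5 A Matching Lower Bound

We hide one useful rule among random decoys. Without this rule, the responses carry no information about the model. Without a good guess of the model, the oracle prefers a decoy that fits the query by chance.

### 5.1 Comparing a rule with the decoys

Queries may have very uneven weights, so we separate the largest weights from the rest.

**Lemma 5.** *Let $1\le r\le L$ and $a\in\mathbb R^L$. Obtain $a'$ from $a$ by setting its $r$ entries of largest magnitude to zero. There is a threshold $\theta(a)$ with the following properties.*

1. *A uniform $\sigma\in\{\pm1\}^L$ satisfies $\Pr(a^\top\sigma\ge\theta(a))\ge2^{-6r}$.*
2. *Let $s\in\{\pm1\}^L$ have independent entries with means in $[-1/2,1/2]$. If $\mathbf E[a'^\top s]\le\sqrt r\|a'\|/8$, then $\Pr(a^\top s>\theta(a))\le2e^{-r/128}$.*

*Proof.* Call the $r$ largest entries the head, and let $\beta$ be their smallest magnitude. If $a'=0$, take $\theta=\|a\|_1$, for which both claims are immediate. Assume $a'\neq0$.

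With probability $2^{-r}$, the vector $\sigma$ matches every sign in the head, which then contributes $\|a-a'\|_1$. By Hoeffding's inequality, except with probability $e^{-r/128}$,
$$a'^\top s\le\sqrt r\|a'\|/4.\tag{4}$$

First, suppose $\|a'\|\ge\sqrt r\beta$. Take $\theta=\|a-a'\|_1+\sqrt r\|a'\|/4$. Claim 2 follows from Eq. 4.

For claim 1, let $Q=\|a'\|^2/r$, which bounds every squared entry of $a'$. Greedily split $a'$ into blocks of squared norm in $[Q,2Q)$ and a remainder of squared norm below $Q$. There are between $r/2$ and $r$ blocks. By the Paley–Zygmund inequality and symmetry, each block contributes at least $\sqrt Q/2$ with probability at least $3/32$. The remainder contributes a nonnegative amount with probability at least $1/2$. Hence $\theta$ is reached with probability at least $2^{-r-1}(3/32)^r\ge2^{-6r}$.

Second, suppose $\|a'\|<\sqrt r\beta$. Take $\theta=\|a-a'\|_1$, which $\sigma$ reaches with probability at least $2^{-r-1}$. Each entry of $s$ in the head has the wrong sign with probability at least $1/4$. Except with probability $e^{-r/32}$, at least $r/8$ signs are wrong, so the head contributes at most $\theta-r\beta/4$. Under Eq. 4, the other entries contribute less than $r\beta/4$. This proves claim 2. ∎

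### 5.2 Hiding the rule

Let $\mu$ be a distribution of features, and let $\Pi$ be a distribution on functions $g$ with values in $[-1/2,1/2]$. For given $N$, $T$ and $k$, call $\Pi$ *diffuse* if, with probability at least $0.9$ over $x_1,\dots,x_N\sim\mu$,
$$\Pr_{g\sim\Pi}\Big(\sum_ia_ig(x_i)>\frac{\sqrt k}{30}\|a\|\Big)\le\frac1{20T}\qquad\text{for every }a\in\mathbb R^N.$$
We append to $x$ an independent attribute $\xi$, uniform on $\{\pm1,\dots,\pm L\}$.

**Theorem 6.** *Let $k\ge C$, $T\le2^{k/C}$ and $\gamma>0$. Let $\Pi$ be diffuse and $L$ sufficiently large. For every learner with $N$ samples and $T$ calls, there are a function $g$ in the support of $\Pi$, a class of at most $2^k$ rules with an oracle, and a distribution with $c\equiv1$ and $y\in\{\pm1\}$, such that:*

1. *Some rule $h^*$ in the class has $\mathbb Eh^*=1/2$. Conditionally on $h^*=0$, we have $x\sim\mu$ and $\mathbb E[y\mid x]=g(x)$.*
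2. *With probability at least $3/4$, the learner's team has error at least $1-\gamma$.*

*Proof.* We construct the instance at random. For $\sigma\in\{\pm1\}^L$, define
$$\sigma(\xi)=\operatorname{sign}(\xi)\,\sigma_{|\xi|},\qquad h_\sigma(x,\xi)=\frac{1-\sigma(\xi)}2.$$
Draw $g\sim\Pi$, a uniform sign vector $s$, and $2^k-1$ uniform sign vectors called decoys, all independently. The class consists of the corresponding rules. Generate $y=s(\xi)y'$, where $y'$ is a random sign with mean $g(x)$. Then $h^*=h_s$ satisfies claim 1.

Every query amounts to maximizing $a^\top\sigma$ over the class, for some $a\in\mathbb R^L$. The oracle breaks ties in a fixed order, with $s$ last.

Define the *reference run* to use the same data and coins as the actual run, with an oracle that considers only the decoys. Let $r=\lfloor k/12\rfloor$, so that $\sqrt k/30\le\sqrt r/8$. For large $L$, the values $|\xi_i|$ are distinct with probability at least $0.99$. We condition on any such values of the $\xi_i$.

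*Some decoy reaches every threshold.* Fix the data, the coins, and a sequence of fewer than $T$ decoy indices. Consider the query $a$ that the learner makes after receiving these decoys as answers, defined arbitrarily if the answers are inconsistent. At least $2^{k-1}$ other decoys are independent of $a$. By Lemma 5, all of them fall below $\theta(a)$ with probability at most $\exp(-2^{k/2-1})$.

There are at most $2^{kT}$ sequences. Since $T\le2^{k/C}$, with probability at least $0.99$ every query of the reference run has a decoy that reaches its threshold.

*The hidden rule exceeds no threshold.* Let $W$ consist of the data, the coins and all the decoys. It determines the reference run. The signs $s(\xi_i)$ are independent and uniform, so the vector $(y_i)$ is uniform and independent of $(g,(x_i),(y_i'))$. Consequently, $g$ is independent of $W$.

Given $W$ and $g$, the entries of $s$ are independent. Entry $|\xi_i|$ has mean $\operatorname{sign}(\xi_i)y_ig(x_i)$, and the other entries have mean zero. Thus, for a query $a$ of the reference run,
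$$\mathbf E[a'^\top s\mid W,g]=\sum_ia'_{|\xi_i|}\operatorname{sign}(\xi_i)y_i\,g(x_i).$$
The coefficient vector is determined by $W$ and has norm at most $\|a'\|$. On the event in the definition of diffuseness, this mean is at most $\sqrt r\|a'\|/8$, except with probability $1/(20T)$ over $g$. By Lemma 5, the probability that $a^\top s>\theta(a)$ for some query is at most
$$0.1+T\Big(\frac1{20T}+2e^{-r/128}\Big)\le0.16.$$
Outside the failure events above, both oracles answer every reference query in the same way. By induction, the two runs coincide.

*The reference run has large error.* Let $(p,\pi)$ be its output. We may assume $|p|\le1$, since clipping does not increase the error. Then
$$\operatorname{err}(p,\pi)=1+\mathbb E\big[(1-\pi)(p^2-2p\,s(\xi)g(x))\big]\ge1-\frac1L\sum_{l=1}^Ls_l\,e_l,$$
where $e_l=2\,\mathbb E[(1-\pi)p\,g\operatorname{sign}(\xi)\mid|\xi|=l]$. The numbers $e_l\in[-1,1]$ are determined by $W$ and $g$. Given these, the last average has mean at most $N/L$ and variance at most $1/L$. For large $L$, it is at most $\gamma$ with probability at least $0.99$.

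The failure probabilities sum to less than $1/4$. Averaging yields a fixed choice of $g$, $s$ and the decoys that satisfies claim 2. ∎

### 5.3 Linear models

*Proof of the lower bound in Theorem 1.* Let $\varepsilon\le1/256$ and $d=\lfloor B^2/(32\varepsilon)\rfloor$. Let $\mu$ be uniform on $\{\pm1/\sqrt d\}^d$. Draw $\omega\sim\mathcal N(0,I_d/2)$ conditioned on $\kappa:=\|\omega\|^2/d\in[1/4,1]$. This event has probability bounded below by a positive absolute constant. Let $\Pi$ be the distribution of
$$g(x)=8\sqrt\varepsilon\,\sin(\omega^\top x).$$

We first check that $\Pi$ is diffuse. Let $X$ have rows $x_1,\dots,x_N$. An $N\times d$ matrix of independent uniform signs has operator norm $O(\sqrt N+\sqrt d)$ with probability at least $0.9$ [28], in which case $\|X\|^2=O(1+N/d)$.

For every $a$, the sum $\sum_ia_ig(x_i)$ is an odd function of $\omega$ with Lipschitz constant at most $8\sqrt\varepsilon\|X\|\|a\|$. We apply Gaussian concentration before conditioning and divide by the probability of the condition. This gives
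$$\Pr_{g\sim\Pi}\Big(\sum_ia_ig(x_i)>\frac{\sqrt k}{30}\|a\|\Big)\le O(1)\exp\Big(-\Omega\Big(\frac{k}{\varepsilon(1+N/d)}\Big)\Big).$$
Since $\ln T\le k/C$, the distribution $\Pi$ is diffuse whenever
$$N\le\frac{dk}{C\varepsilon\ln T}.\tag{5}$$

Apply Theorem 6 with $\gamma=\varepsilon/2$, and take $b=1/2$. Encode $(x,\xi)$ as $(x,\xi/L)/\sqrt2$ in the unit ball, and set every rule to zero at all other points. The vector $w=(4\sqrt{2\varepsilon}\,\omega,0)$ has $\|w\|^2\le32\varepsilon d\le B^2$. It predicts $4\sqrt\varepsilon\,U$, where $U=\omega^\top x$.

We have $\mathbb EU^2=\kappa$ and $\mathbb EU^4\le3\kappa^2$. From $U\sin U\ge U^2-U^4/6$, we get $\mathbb E[U\sin U]\ge\kappa/2$. Conditionally on $h^*=0$, the squared error of $w$ is therefore
$$1-64\varepsilon\,\mathbb E[U\sin U]+16\varepsilon\kappa\le1-16\varepsilon\kappa\le1-4\varepsilon.$$
Hence $\mathrm{OPT}\le1-2\varepsilon$, while the learner has error at least $1-\varepsilon/2$ with probability at least $3/4$. A successful learner must violate Eq. 5, and so needs $\Omega(kB^2/(\varepsilon^2\ln T))$ samples.

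It remains to obtain the term $k/\varepsilon^2$. Take $k$ points, all $2^k$ rules on them, $b=1$ and $c\in\{0,2\}$. Let $y$ be an independent uniform sign, so that $p=0$ is the best predictor. Up to a term independent of $\pi$, the team error is then the error of $\pi$ as a classifier of the event $c=0$. Agnostic classification with VC dimension $k$ requires $\Omega(k/\varepsilon^2)$ samples [27]. The larger of the two bounds is at least half their sum. ∎

The proof of the product term allows the learner to know the feature distribution and the human error, and to ignore the budget. It applies to alternating minimization, to boosting, and to methods that select a subset and then imitate it, provided they reach $\mathcal H$ through the oracle.

## 6 General Model Classes

We now show that the factor $k$ multiplies the complexity of other model classes as well. Let $\mu$ be a known distribution on a finite set of any size, with $\langle f,g\rangle=\mathbb E[fg]$ and $\|g\|^2=\langle g,g\rangle$. Let $\mathcal F$ be a class of functions on this set with values in $[-1,1]$, closed under multiplication by numbers in $[0,1]$. Samples have $x\sim\mu$ and may carry an additional attribute, which the rules can use and the models in $\mathcal F$ ignore.

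Let $\mathcal G$ be the set of functions $g$ with $|g|\le1$ and $\langle f,g\rangle\ge\varepsilon$ for some $f\in\mathcal F$. Assume it is nonempty. For a finitely supported distribution $\Pi$ on $\mathcal G$, write $g_S$ for its mean conditioned on a set $S$. Define $n(T)$ by
$$\frac1{n(T)}=\inf_\Pi\ \max_{S:\,\Pi(S)\ge1/T}\|g_S\|^2.$$
This is a variant of the statistical dimension of [22, 23]. It is large when the signals that $\mathcal F$ can exploit have little in common.

**Theorem 7.** *Let $T\ge20$ and $k\ge2$.*

1. *With $n=n(T)$, excess error $O(\varepsilon)$ is achievable with $O\big(n(k+\ln(Tn/\varepsilon))/\varepsilon^2\big)$ samples and $T\cdot\operatorname{poly}(n/\varepsilon)$ calls.*
2. *Let $1\le n\le n(T)$ and $k\ge C\ln T\ln^2(kn)$. Achieving excess error $\varepsilon^2/16$ with $T/20$ calls requires $\Omega(kn/\ln(kn))$ samples.*

*Proof.* For claim 1, let $\tau=n^{-1/2}$ and $\Phi=\{\phi:\|\phi\|\le1,\ |\phi|\le1/\tau\}$. Every $\Pi$ has a set $S$ with $\Pi(S)\ge1/T$ and $\|g_S\|\ge\tau$. Take $\phi=g_S/\|g_S\|\in\Phi$. On $S$, the variable $\langle g,\phi\rangle$ has mean at least $\tau$ and is at most $1$. Hence
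$$\Pi\big(\langle g,\phi\rangle\ge\tau/2\big)\ge\tau/(2T).$$

Apply the minimax theorem to finite $(\tau/8)$-nets of $\mathcal G$ and $\Phi$, with payoff $\mathbf 1[\langle g,\phi\rangle\ge3\tau/8]$. Mix the resulting distribution on $\Phi$ equally with the zero function. We obtain a distribution $Q$ such that
$$Q\big(\langle g,\phi\rangle\ge\tau/4\big)\ge\tau/(4T)\qquad\text{for every }g\in\mathcal G.\tag{6}$$
Let $A=4/\tau$ and $D=4T/\tau$. Let $K$ be the set of means of $A\phi$ under distributions whose density with respect to $Q$ is at most $D$. This set is compact and convex, and it contains zero.

We claim that every $f\in\mathcal F$ is within $L_1(\mu)$ distance $\varepsilon$ of $K$. Otherwise, separation gives a function $g$ with $|g|\le1$ and
$$\langle f,g\rangle>\varepsilon+\max_{f'\in K}\langle f',g\rangle.$$
Since $0\in K$, we have $g\in\mathcal G$. Conditioning $Q$ on the event in Eq. 6 shows that the maximum is at least $1$. This contradicts $\langle f,g\rangle\le1$.

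Now draw a dictionary of $J=\lceil4DA^2/\varepsilon^2\rceil$ functions $A\phi$ with $\phi\sim Q$. Lemma 10, Eq. 1 and the Lipschitz property of $\ell$ give $\mathbf E(\mathrm{OPT}_{\mathcal V}-\mathrm{OPT})_+=O(\varepsilon)$. The dictionary meets the conditions of Theorem 3, which proves claim 1.

For claim 2, choose $\Pi$ such that $\|g_S\|^2\le2/n$ whenever $\Pi(S)\ge1/T$. Suppose that $N\ge2$ is at most a sufficiently small constant times $kn/\ln(kn)$. By Lemma 11, with probability at least $0.9$, every such $S$ satisfies
$$\sum_ig_S(x_i)^2=O\big(\ln N\,(N/n+\ln T\ln N)\big)\le k/225.$$
For any $a$, the set $S=\{g:\sum_ia_ig(x_i)>\sqrt k\|a\|/15\}$ must then have mass below $1/T$, by the Cauchy–Schwarz inequality. Thus the distribution of $g/2$ is diffuse for $T/20$ calls.

Apply Theorem 6 with $\gamma=\varepsilon^2/32$, and take $b=1/2$. If $\langle f,g\rangle\ge\varepsilon$, the model $\varepsilon f/2$ has error at most $1-\varepsilon^2/4$ conditionally on $h^*=0$. Hence $\mathrm{OPT}\le1-\varepsilon^2/8$, and the learner fails. ∎

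The sample complexity is therefore $k\cdot n(T)$, up to logarithms and polynomial changes in the accuracy and the number of calls.

For example, ReLU networks with one hidden layer of width $O(d)$ represent all parities on $\{\pm1\}^d$. For uniform $\mu$, the uniform distribution on parities gives $n(T)\ge2^d/T$. With $k=\Theta(d^3)$, joint training of these networks needs $2^{\Omega(d)}$ samples or calls, even if each component can be optimized exactly.

## 7 Practical Deployment

Algorithm 1 takes the budget as input and uses the human error of every training sample. In practice, budgets change and human errors are costly to measure. For linear models, both can be postponed until the predictor has been trained.

**Proposition 8.** *With $O(1/\varepsilon)$ times the samples and calls of Theorem 1, one can train a predictor $\hat p$ from features and responses alone with the following property. For every human and every budget, $O(k/\varepsilon^2)$ further samples with human errors and $O(1/\varepsilon^2)$ calls yield a $\pi$ such that $(\hat p,\pi)$ has excess error $O(\varepsilon)$.*

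*Proof.* Draw $\mathcal V$ as in Section 4.3, and add the constant rule $h\equiv1$ to $\mathcal H$. Define
$$\Delta(p)=\max_{h\in\mathcal H,\ f\in\operatorname{conv}\mathcal V}\mathbb E\big[(1-h)\big((y-p)^2-\ell(f,y)\big)\big]\ge0.$$
Start from $p_0=0$. In stage $j$, run Algorithm 1 on fresh samples with $b=1$ and $c=(y-p_j(x))^2$, so that the current predictor plays the human. From its output $(p,\pi)$, form $p_{j+1}=\pi p_j+(1-\pi)p$.

The benchmark in this stage is $\mathbb E(y-p_j)^2-\Delta(p_j)$. By convexity, $\mathbb E(y-p_{j+1})^2\le\operatorname{err}(p,\pi)$. Theorem 3 gives
$$\mathbf E\Delta(p_j)\le\mathbf E\big[\mathbb E(y-p_j)^2-\mathbb E(y-p_{j+1})^2\big]+\varepsilon.$$
Choose $\hat p$ uniformly from the first $\lceil1/\varepsilon\rceil$ predictors. The sum telescopes, so $\mathbf E\Delta(\hat p)\le2\varepsilon$.

For any human and budget, the best feasible rule of the original class has error at most $\mathrm{OPT}_{\mathcal V}+\Delta(\hat p)$ when combined with $\hat p$. Run Algorithm 1 with the dictionary $\{\hat p\}$, for which $A=J=1$. The claim follows from Theorem 3, Proposition 4 and Markov's inequality. ∎

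## 8 Conclusions

Given a procedure that trains triage rules, the best combination of a linear model and a rule can be matched on unseen samples with polynomially many calls. The price is a sample size governed by the product of the two complexities, and no black-box method avoids it.

Several questions remain. Theorem 1 leaves a factor $\ln(1/\varepsilon)$, and the two parts of Theorem 7 use different accuracies. We do not know whether an explicit, efficiently trainable triage class forces the full product under a standard computational assumption. Our results are theoretical, and Algorithm 1 has yet to be evaluated with real experts.

## A Auxiliary Lemmas

**Lemma 9.** *In the setting of Theorem 3, $\mathbf E\hat A^2\le3A^2$ and $\mathbf E[Z+Z']=O\big(A\sqrt{(k+\ln J)/N}\big)$.*

*Proof.* Since $e^t\le1+2t$ on $[0,1]$, each $v$ satisfies $\mathbb E\exp(v^2/A^4)\le\exp(2/A^2)$. Thus $\mathbf E\exp(N\hat A^2/A^4)\le J\exp(2N/A^2)$. Jensen's inequality gives
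$$\mathbf E\hat A^2\le2A^2+A^4\ln J/N\le3A^2.$$
The bound on $\mathbf EZ'$ follows from Hoeffding's inequality.

For $Z$, note that $\psi_\alpha-c$ is a $7$-Lipschitz function of $(u_\alpha,m_\alpha)\in\mathbb R^2$ that vanishes at the origin. Add the pair $(0,0)$ to the class. Both one-sided suprema of the deviation of $\psi_\alpha-c$ are then nonnegative, so their sum bounds its absolute deviation.

The vector contraction inequality [26] states that, for $K$-Lipschitz maps $F_i$ on $\mathbb R^2$, any set of sequences $(u_i,m_i)$, and independent uniform signs $\sigma_i,\sigma_i'$,
$$\mathbf E\sup\sum_i\sigma_iF_i(u_i,m_i)\le\sqrt2K\,\mathbf E\sup\sum_i(\sigma_iu_i+\sigma_i'm_i).$$
We apply it after symmetrization. The supremum on the right is attained at one of at most $2^kJ+1$ vectors, each of squared norm at most $N(1+\hat A^2)$. Given the data, its expectation is at most $\sqrt{2N(1+\hat A^2)\ln(2^kJ+1)}$, by the maximal inequality for subgaussian variables. Dividing by $N$ and adding $\mathbf E|(\mathbb E-\hat{\mathbb E})c|\le2/\sqrt N$ proves the claim. ∎

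**Lemma 10.** *Let $v_z$ be functions with $\mathbb Ev_z^2\le A^2$. Let $\rho$ be a probability density with respect to a distribution $Q$, with $\int\rho^2\,dQ\le D$, and put $\bar f=\int\rho(z)v_z\,dQ$. For independent $z_1,\dots,z_J\sim Q$, some convex combination $f$ of the $v_{z_j}$ satisfies $\mathbf E\,\mathbb E|f-\bar f|\le2A\sqrt{D/J}$.*

*Proof.* Let $\bar\rho$ be the average of the $\rho(z_j)$. Give $v_{z_j}$ the weight $\rho(z_j)/(J\bar\rho)$, using any weights if $\bar\rho=0$. Then
$$f-\bar f=(\bar\rho f-\bar f)+(1-\bar\rho)f.$$
The first term is a centered average of $J$ independent functions, so its expected squared $L_2$ norm is at most $DA^2/J$. The second term obeys the same bound, because $\mathbb Ef^2\le A^2$ and $\mathbf E(1-\bar\rho)^2\le D/J$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

**Lemma 11.** *Let $\Pi$ be a finitely supported distribution on functions with values in $[-1,1]$, and let $N,T\ge2$. With probability at least $0.9$ over $x_1,\dots,x_N\sim\mu$, every $S$ with $\Pi(S)\ge1/T$ satisfies*
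$$\sum_ig_S(x_i)^2=O\big(\ln N\,(N\|g_S\|^2+\ln T\ln N)\big).$$

*Proof.* Consider the levels $\delta=1/2,1/4,\dots$, ending with the first that is at most $N^{-1/2}$. For each level, let $r=\lceil32\ln(2N)/\delta^2\rceil$. Given $r$ functions, let $E$ be the set on which their average has magnitude at least $\delta/2$, and put
$$Y=|\{i:x_i\in E\}|-2N\mu(E).$$
For fixed functions, $e^Y$ has expectation at most $1$ over the sample. There are at most $N$ levels. By Markov's inequality, with probability at least $0.9$, the mean of $e^Y$ under $\Pi^r$ is at most $10N$ at every level. Fix such a sample.

Given $S$, draw the $r$ functions from $\Pi$ conditioned on $S$. Their joint density with respect to $\Pi^r$ is at most $T^r$. By Jensen's inequality, the mean of $Y$ is at most $r\ln T+\ln(10N)$.

At any point, the average of these functions is within $\delta/4$ of $g_S$, except with probability $1/N$, by Hoeffding's inequality. This has two consequences. Each $x_i$ with $|g_S(x_i)|\ge\delta$ lies in $E$ with probability at least $1/2$. Also, the mean of $\mu(E)$ is at most
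$$\mu(|g_S|\ge\delta/4)+1/N\le16\|g_S\|^2/\delta^2+1/N.$$
Together, these bounds give
$$\delta^2\,|\{i:|g_S(x_i)|\ge\delta\}|=O\big(N\|g_S\|^2+\ln T\ln N\big).$$
A point with $|g_S(x_i)|\in[\delta,2\delta]$ contributes at most $4\delta^2$ to the sum, and the points below the last level contribute at most $1$ in total. Summing over the $O(\ln N)$ levels completes the proof. ∎
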